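# The Price of Sparsity under Adaptivity: Sharp Thresholds for Sparse Recovery in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse binary signal in dimension $p$ from noisy linear measurements, each with at most $d$ non-zero entries of bounded size. For sparse Gaussian measurements, Chaabouni and Gamarnik identified the threshold $2s\log(p/s)/\log(ds/p)$. It exceeds the dense threshold by a factor $\Gamma=\log s/\log(ds/p)$, the price of sparsity. We determine how far this threshold can be lowered when the measurements are designed freely, in $R$ adaptive rounds. If $ds/p$ and $p/s$ exceed every power of $\log p$, the threshold is $2s\nu_R$ for every $R$, where $\nu_R$ is given by an explicit recursion. The lower bound covers all procedures, and it is attained with exact recovery and polynomial-time decoding.

We then evaluate $\nu_R$. One round cannot improve on the Gaussian design. For $d=s$ and fixed $R$, a large price $\Gamma$ falls to $(1+o(1))R(\Gamma/R!)^{1/R}$ and no further. Whenever $d\ge s$, the price disappears after $\omega(\log\log p)$ rounds.

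## 1. Introduction

Sparse recovery underlies compressive sensing, pooled testing and the sketching of data streams. In these applications the experimenter designs the measurements, and a single measurement can often involve only a limited number of coordinates. Measurements are also commonly taken in batches, so that later ones can depend on earlier results.

In the basic model, an unknown *signal* $\beta^\star\in\{0,1\}^p$ has a *support* $S^\star$ of known size $s$. A *measurement matrix* $X\in\mathbb R^{n\times p}$ produces the *observations*
$$Y=X\beta^\star+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_n),$$
where $\sigma>0$ is a constant. The goal is to find $S^\star$ with $n$ as small as possible. For $s=o(p)$, two thresholds serve as benchmarks.

- **Dense Gaussian measurements.** The threshold is $n_{\rm INF}=2s\log(p/s)/\log s$. See Gamarnik and Zadik [5] and Reeves, Xu and Zadik [13].
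- **Sparse Gaussian measurements.** Suppose a row has $d$ non-zero entries on average and $ds/p\to\infty$. The threshold is $n^{\rm SP}_{\rm INF}=2s\log(p/s)/\log(ds/p)$. Sufficiency is due to Chaabouni and Gamarnik [4], and necessity to Wang, Wainwright and Ramchandran [15].

The ratio $\Gamma=\log s/\log(ds/p)$ is called the *price of sparsity* in [4]. It can be arbitrarily large.

### 1.1. Adaptive sparse measurements

The price is proposed in [4] as a guide for applications in which $X$ is designed, but it is computed for one random ensemble. Its source is that a random sparse row meets only about $ds/p$ elements of the support. An experimenter who has partly located the support can aim better. How much of the price must every design pay, if it is allowed $R$ rounds?

Much of the work on adaptive sensing with measurement noise concerns the weakest signal that can be recovered. Arias-Castro, Candès and Davenport [2] prove lower bounds of this kind. Malloy and Nowak [9] reach the optimal order of signal strength with $2s\log_2(p/s)$ measurements. Aksoylar and Saligrama [1] give a necessary sample size for signals with random signs. In our normalization it has order $s\log(p/s)/\log d$, and it does not depend on the number of rounds.

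Rounds have been studied in a different model, where the noise is part of the signal and the rows are unrestricted. Indyk, Price and Woodruff [7] introduced the idea of locating an element in stages, with each stage raising the signal-to-noise ratio (SNR) of the next. For fixed $R$, Price and Woodruff [12] proved a lower bound of order $(\log p)^{1/R}$ for one element. Kamath and Price [8] extended it to small $s$ and gave nearly matching algorithms. These are the closest earlier results, and they do not determine leading constants.

Our first main result (Theorem 1) gives the sharp threshold for sparse measurements in $R$ rounds, for every $R$. To our knowledge, no sharp threshold was known for any fixed $R\ge2$.

The main contribution is the lower bound. A procedure can treat different elements unequally, and it can collect joint information that becomes useful only several rounds later. We handle both possibilities with an encoding argument. Looking back at a successful run, we describe each element of the support at a moment when the design spends enough energy on it. With too few measurements, the resulting description is too short.

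### 1.2. The value of a round

Our second main result (Theorem 2) evaluates the threshold. It has a closed form for one round, for unlimited rounds, and for two rounds when $d\le s$. Table 1 shows the outcome in the simplest case.

**Table 1.** The optimal price of sparsity for $d=s$ and $\Gamma\to\infty$, up to a factor $1+o(1)$.

| Number of rounds | Price |
|---|---|
| $1$ | $\Gamma$, as in [4] |
| $2$ | $\sqrt{2\Gamma}$ |
| fixed $R$ | $R(\Gamma/R!)^{1/R}$ |
| $(\log\Gamma)/\alpha$ | the root $b>1$ of $\log b+1/b-1=\alpha$ |
| $\omega(\log\Gamma)$ | $1$ |

### 1.3. Outline and Notations

Sections 2 and 3 state and discuss the two theorems. Sections 4 and 5 prove the necessary and the sufficient condition of Theorem 1. Section 6 proves Theorem 2, without using Theorem 1. Section 7 concludes, and Appendix A proves three auxiliary statements.

Logarithms are natural, $[p]=\{1,\dots,p\}$ and $x_+=\max\{x,0\}$. We write $X_j$ for the $j$-th column of a measurement matrix, and $\triangle$ for symmetric difference. For a convex function $G$, the symbol $G'$ denotes the left derivative. The variables $\xi,\xi_1,\xi_2,\dots$ are independent exponentials of mean one.

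## 2. Sparse Recovery using Adaptive Sparse Measurements

### 2.1. Setting

Let $d\le p$, $s<p$ and $ds>p$. A row is *admissible* if it lies in $[-1,1]^p$ and has at most $d$ non-zero entries.

**Definition 2.1 ($R$-round procedure).** In round $r=1,\dots,R$, the procedure chooses a matrix $X^r$ with $n_r\ge0$ admissible rows. It observes $Y^r=X^r\beta^\star+Z^r$, with fresh noise $Z^r\sim\mathcal N(0,\sigma^2I_{n_r})$. Both $n_r$ and $X^r$ may depend on $Y^1,\dots,Y^{r-1}$ and on internal randomness, subject to $\sum_rn_r\le n$. The output is a set $\hat S$ of size $s$. For $\delta\in[0,1)$, the procedure *succeeds with tolerance $\delta$* if $|\hat S\triangle S^\star|\le2\delta s$.

Tolerance $0$ is exact recovery. We use the parameters
$$\ell=\log(ds/p),\qquad \rho=\frac{\log d}{\ell}>1,\qquad \Gamma=\frac{\log s}{\ell}\ge1.$$
They satisfy $(\rho-1)\ell=\log(p/s)$ and $(\Gamma-1)\ell=\log(p/d)$. Theorem 1 assumes that
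$$\ell_0:=\min\{\log(ds/p),\,\log(p/s)\}=\omega(\log\log p).\tag{A}$$
This holds whenever $s$ and $d$ are fixed powers of $p$ with $s<p$ and $ds>p$, and it also allows $\Gamma\to\infty$. It implies that $s$ and $d$ exceed every power of $\log p$.

**Definition 2.2 (The constant $\nu_R$).** For $a>0$ and a non-decreasing function $G:\mathbb R\to[0,\infty)$, let
$$T_a^\circ G(x)=\mathbb E\big(G(x-a\xi)-a\big)_+,\qquad T_aG(x)=\max\{T_a^\circ G(x),\;G(x)-a\Gamma\}.$$
Given $a_1,\dots,a_R>0$, define
$$G_R(x)=(\rho-1)x_+,\qquad G_{r-1}=T_{a_r}G_r\quad(r=R,\dots,1).\tag{1}$$
The vector $(a_1,\dots,a_R)$ is *feasible* if $G_0(1)=0$, or equivalently if $G_1(1)\le a_1$. We define $\nu_R$ as the infimum of $a_1+\dots+a_R$ over feasible vectors.

### 2.2. Results

**Theorem 1 (Sharp threshold in $R$ rounds).** *Let $p\to\infty$ under (A), and let $R=R(p)\ge1$ be arbitrary. Fix $\delta\in[0,1)$ and $\varepsilon\in(0,1)$, and put*
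$$n_R^\star=2s\nu_R.$$

*(i) Suppose $n\le(1-\varepsilon)(1-\delta)n_R^\star$ and $S^\star$ is uniformly random. Then every $R$-round procedure succeeds with tolerance $\delta$ with probability at most $1-\varepsilon+o(1)$. If $R\le\log p$, this probability is at most $e^{-s}$ for large $p$.*

*(ii) Suppose $n\ge(1+\varepsilon)(1-\delta)n_R^\star$. Then some $R$-round procedure succeeds with tolerance $\delta$ with probability $1-o(1)$, uniformly in $S^\star$. It runs in time polynomial in $p$, given a table of integers that depends only on the problem parameters.*

*Proof sketch.* Informally, an element of $S^\star$ has *level* $y$ if its range of possible positions has shrunk by a factor $e^{\ell y}$. Every element starts at level $0$ and must reach level $\rho-1$.

A row aimed at elements of level $y$ has SNR about $\min\{e^{\ell(1+y)},s\}$. So a round of $2sa_r$ rows can raise the total level of the elements at or below level $y$ by at most $sa_r\min\{1+y,\Gamma\}$. Let $sG_r(x)$ be the total level of the $xs$ least advanced elements after round $r$. The restriction becomes
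$$G_r(x)-G_{r-1}(x)\le a_r\min\{1+G_{r-1}'(x),\,\Gamma\},\tag{2}$$
and recursion (1) solves it backwards. Section 4 uses $G_r$ as a potential to bound an arbitrary procedure. Section 5 attains (2) for all $x$ at once, by superposing elements of different levels in the same rows. ∎

**Remark 2.1 (Limitations).** Assumption (A) is stronger than the conditions $ds/p\to\infty$ and $p/s\to\infty$ of the sublinear regime in [4]. The two inequalities behind part (i), Propositions 4.1 and 4.2, are non-asymptotic and do not need it. Part (ii) uses a structured design, so it says nothing about the computational complexity of the sparse Gaussian ensemble.

The theorem and its proof have the following consequences.

- **Optimality of the Gaussian design in one round.** We have $n_1^\star=n^{\rm SP}_{\rm INF}$. No non-adaptive design achieves vanishing error below the threshold of [4]. A suitable design achieves exact recovery there in polynomial time.

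- **Size of the entries.** Part (i) is unchanged if entries may be as large as a power of $\log p$. This amounts to rescaling $\sigma$, and only affects the terms $O(\log\log p)$ in the proof. Gaussian entries are therefore covered with high probability.

- **Energy constraints.** When $d\le s$, the proof of part (i) uses only that each row has squared norm at most $d$. In that range, Theorem 1 also gives the sharp threshold in the usual adaptive sensing model, where rows have bounded norm and may be dense.

- **Linear sparsity.** Let $s=\alpha p$ and $d\to\infty$, and let $h$ be the binary entropy. By Proposition 4.2, $(1-\varepsilon)2h(\alpha)p/\log d$ measurements carry at most $(1-\varepsilon+o(1))h(\alpha)p$ nats, which is too little for vanishing error. So no amount of adaptivity lowers the threshold of [4] in this regime.

## 3. The Price of Sparsity in $R$ Rounds

### 3.1. Setting

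We define the price of sparsity in $R$ rounds as
$$\Gamma_R=\frac{n_R^\star}{n_{\rm INF}}=\frac{\Gamma\nu_R}{\rho-1}.$$
We also put $\nu_\infty=(\rho-1)/\min\{\rho,\Gamma\}$, so that
$$n_\infty^\star:=2s\nu_\infty=\frac{2s\log(p/s)}{\log\min\{d,s\}}.$$

### 3.2. Results

**Theorem 2 (Value of the threshold).**

1. *We have $\nu_1=\rho-1$.*
2. *The sequence $\nu_R$ is non-increasing and bounded below by $\nu_\infty$. If $R/(1+\log\rho)\to\infty$, then $\nu_R/\nu_\infty\to1$.*
3. *If $d\le s$, then $\nu_2=(\rho-1)(1-1/z)$, where $z>1$ solves $z-1-\log z=1/(\rho-1)$.*
4. *If $R$ is fixed, $\rho\to\infty$ and $\log d=O(\log s)$, then $\nu_R=(1+o(1))\,R\,(\rho/R!)^{1/R}$.*
5. *If $d\le s$, $\rho\to\infty$ and $(\log\rho)/R\to\alpha\in(0,\infty)$, then $\nu_R$ tends to the root $b_\alpha>1$ of $\log b+1/b-1=\alpha$.*

We draw two conclusions.

- **The unavoidable price.** With enough rounds, the price is $\max\{1,\log s/\log d\}$ up to a factor $1+o(1)$. Under (A) we have $\rho\le\log p$, so $\omega(\log\log p)$ rounds always suffice. For $d\ge s$, the whole price found in [4] is due to the lack of adaptivity.

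- **Elements should advance at different speeds.** Suppose all elements share the same level $y_r$ after round $r$. Then (2) forces $a_r\ge(1+y_r)/(1+y_{r-1})-1$, and the total is at least $R(\rho^{1/R}-1)\ge\log\rho$. In the setting of part 4, the optimum is smaller than $R(\rho^{1/R}-1)$ by a factor $(R!)^{1/R}$. In the setting of part 5, it stays bounded while $\log\rho$ diverges.

**Example 3.1.** Let $s=d=p^{3/5}$, so that $\rho=\Gamma=3$. The threshold is $4s$ in one round and about $2.30s$ in two. As $R$ grows it tends to the dense value $4s/3$. The optimal two-round procedure takes about $0.83s$ measurements and then $1.47s$. Its first round ignores about $37\%$ of the coordinates.

## 4. Necessary Condition: Proof of Theorem 1(i)

Let $\mathcal G$ be the class of convex, non-decreasing, $(\rho-1)$-Lipschitz functions on $\mathbb R$ that vanish on $(-\infty,0]$.

**Lemma 4.1.** *Let $G\in\mathcal G$ and $a>0$. Then $T_a^\circ G$ and $\tilde G=T_aG$ belong to $\mathcal G$. Moreover $\tilde G'\le G'$, and*
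$$\tilde G+a\min\{1+\tilde G',\Gamma\}=\max\{G,a\}.\tag{3}$$

*Proof.* See Appendix A.1.

In particular, the functions (1) satisfy (2), with equality wherever $G_{r-1}(x)>0$. The following is the central estimate of the paper.

**Proposition 4.1.** *Let $S^\star$ be uniform, and consider a deterministic procedure with fixed round sizes $n_1,\dots,n_R$. Let $m\in[s]$ and $\kappa=\log\big(2e(1+\sigma^{-2})s/m\big)$. Define $G_0$ by (1), using any positive numbers*
$$a_r\ge\frac{n_r}{2s}\Big(1+\frac\kappa\ell\Big).$$
*Then, for every $x$,*
$$\mathbb P\big(|\hat S\cap S^\star|\ge xs+Rm\big)\le\big(4e(R+1)\big)^s\exp\big(-s\ell\,G_0(x)\big).$$

For very large $R$ we use a bound that ignores the rounds. It is an elementary relative of the dependence balance bounds for channels with feedback [6, 14].

**Proposition 4.2.** *Let $S^\star$ be uniform. For every deterministic procedure with $n$ measurements, in any number of rounds,*
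$$I(S^\star;Y)\le\frac n2\log\left(2+\frac{s\min\{d,\;2s\log(p/s)\}}{n\sigma^2}\right).$$

*Proof.* See Appendix A.2.

We first deduce the theorem, and then prove Proposition 4.1.

*Proof of Theorem 1(i).* Condition on the internal randomness, so that the procedure is deterministic. Put $f=1-\delta$. Success means $|\hat S\cap S^\star|\ge fs$.

*Case 1: $R\le\log p$.* Suppose first that the round sizes are fixed. Let $t=\varepsilon f/5$ and $m=\lfloor ts/R\rfloor$. By (A), for large $p$ we have $m\ge1$ and $\kappa=O(\log\log p)=o(\ell)$. Take
$$a_r=\frac{n_r}{2s}\Big(1+\frac\kappa\ell\Big)+2^{-r}t\nu_R.$$
For large $p$, these numbers sum to less than $x_*\nu_R$, where $x_*=f-3t\in(0,1)$.

Dividing every $a_r$ by $x_*$ replaces $G_r(x)$ by $G_r(x_*x)/x_*$. The divided vector has sum less than $\nu_R$, so it is not feasible. Hence $G_1(x_*)>a_1$. Since $G_1$ is convex and $G_1(0)=0$, it follows that $G_1(z)-a_1\ge a_1(z-x_*)$ for $z\ge x_*$. Therefore
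$$G_0(f-t)\ge a_1\mathbb E(2t-a_1\xi)_+\ge a_1t\,(1-e^{-t/a_1})\ge\frac t2\min\{a_1,t\}.$$

Theorem 2(2) gives $a_1\ge t\nu_R/2\ge t(1-1/\rho)/2$. Also
$$\ell\Big(1-\frac1\rho\Big)=\frac{\ell\log(p/s)}{\ell+\log(p/s)}\ge\frac{\ell_0}2.$$
Thus $\ell G_0(f-t)\ge t^2\ell_0/8$. Since $Rm\le ts$, Proposition 4.1 bounds the success probability by
$$\exp\Big(-s\big[t^2\ell_0/8-\log(4e(R+1))\big]\Big)=e^{-\omega(s)}.$$

Now let the sizes be adaptive. For each possible vector of sizes, apply this bound to the procedure that switches to zero rows as soon as it would depart from that vector. Since $n\le2s(\rho-1)\le p^2$, there are at most $(n+1)^R=e^{o(s)}$ vectors. Summing over them gives the claim.

*Case 2: $R>\log p$.* Since $\rho\le\log p$, Theorem 2(2) gives $n_R^\star=(1+o(1))n_\infty^\star$. The bound of Proposition 4.2 increases with $n$. We may therefore evaluate it at $n=(1-\varepsilon)fn_R^\star$, where $s/n=O(\log p)$. This gives
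$$I(S^\star;Y)\le\frac n2\big(\log\min\{d,s\}+O(\log\log p)\big)=(1-\varepsilon+o(1))fs\log(p/s).$$
An output independent of $S^\star$ succeeds with probability at most $q=2^s(s/p)^{fs}$. By Fano's inequality,
$$\mathbb P(\text{success})\le\frac{I(S^\star;Y)+\log2}{\log(1/q)}\le1-\varepsilon+o(1).\qquad∎$$

### 4.1. Proof of Proposition 4.1

List $S^\star$ in uniformly random order as $\theta=(\theta_1,\dots,\theta_s)$, and let $Y=(Y^1,\dots,Y^R)$. Each sequence of distinct elements has probability $1/\big(s!\binom ps\big)\le(e/p)^s$. So the joint density of $(\theta,Y)$ satisfies
$$\mathsf P(\theta,Y)\le(e/p)^s\prod_{r=1}^R\varphi_r(Y^r),\tag{4}$$
where $\varphi_r$ is the density of $\mathcal N\big(\sum_iX^r_{\theta_i},\sigma^2I_{n_r}\big)$.

We construct a small family of sub-probability densities. At every outcome of the event in the proposition, one of them will be much larger than $\mathsf P$.

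*Step 1: levels.* For $j\in[p]$, define
$$\pi_{r-1}(j)=\frac{\|X^r_j\|_2^2}{n_rd}\quad(1\le r\le R),\qquad\pi_R(j)=\frac{\mathbf 1\{j\in\hat S\}}s,$$
with $\pi_{r-1}=0$ if $n_r=0$. Each $\pi_r$ has total mass at most one and is determined by $Y^1,\dots,Y^r$. The same holds for $\bar\pi_r=(\pi_r+1/p)/2$.

The *level* of $j$ at time $r$ is
$$\Lambda_r(j)=\ell^{-1}\log\max\{p\pi_r(j),1\}\ge0.$$
From the definitions,
$$p\bar\pi_r(j)\ge\tfrac12e^{\ell\Lambda_r(j)},\qquad\|X_j^r\|_2^2\le\frac{n_rd}p\,e^{\ell\Lambda_{r-1}(j)}.\tag{5}$$
The entries of $X^r$ lie in $[-1,1]$, so $\pi_{r-1}(j)\le1/d$ and $\Lambda_{r-1}(j)\le\Gamma-1$. At the final time, $\Lambda_R(j)=\rho-1$ for every $j\in\hat S$.

*Step 2: the family of densities.* A *schedule* $\mathcal A$ consists of nested sets
$$[s]=A_0\supseteq A_1\supseteq\dots\supseteq A_R\supseteq A_{R+1}=\varnothing,$$
together with a set $M_r\subseteq A_{r-1}\setminus A_r$ of size $m$ for each $r\in[R]$ such that $A_r\ne\varnothing$. An index $i\in A_r\setminus A_{r+1}$ is *released* at time $\tau_i=r$. A schedule is determined by the release times and by the set $\bigcup_rM_r$. So there are at most $(2R+2)^s$ schedules.

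For $r\in[R]$ with $A_r\neq\varnothing$, put
$$x_r=\frac{|A_r|-(R-r)m}s,\qquad c_r=\min\{1+G_{r-1}'(x_r),\Gamma\},\qquad v_r=2(1+\sigma^2)\frac sm\,e^{\ell c_r}.$$
Let $\psi_r$ be the Gaussian density with covariance $v_rI_{n_r}$ and mean
$$\sum_{i\notin A_r}X^r_{\theta_i}+\frac{|A_r|}m\sum_{i\in M_r}X^r_{\theta_i}.$$
Here the sample $M_r$ stands in for the elements not yet released. If $A_r=\varnothing$, let $\psi_r=\varphi_r$. For $\theta\in[p]^s$, define
$$\mathsf Q_{\mathcal A}(\theta,Y)=\prod_{i=1}^s\bar\pi_{\tau_i}(\theta_i)\prod_{r=1}^R\psi_r(Y^r).$$

Order the variables as follows: the $\theta_i$ released at time $0$, then $Y^1$, then the $\theta_i$ released at time $1$, then $Y^2$, and so on. Each factor is a sub-probability density in its own variable and otherwise depends only on earlier variables. Hence $\mathsf Q_{\mathcal A}$ has total mass at most one.

*Step 3: choosing a schedule.* Fix an outcome $(\theta,Y)$ with $|\hat S\cap S^\star|\ge xs+Rm$. Start from the set $C=\{i:\theta_i\in\hat S\}$, and put $x_0=(|C|-Rm)/s\ge x$. Carry out the following for $r=1,\dots,R$.

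Write $z=(|C|-(R-r+1)m)/s$, so that initially $z=x_{r-1}$. While some $i\in C$ has $\Lambda_{r-1}(\theta_i)>G_{r-1}'(z)$, delete it from $C$ and update $z$. By convexity, each deleted element has level at least $s[G_{r-1}(z)-G_{r-1}(z-1/s)]$. If $z_r$ is the final value of $z$, then
$$\sum_{i\text{ deleted}}\Lambda_{r-1}(\theta_i)\ge s\big[G_{r-1}(x_{r-1})-G_{r-1}(z_r)\big].\tag{6}$$

If $G_{r-1}(z_r)=0$, set $A_r=\dots=A_R=\varnothing$ and stop.

Otherwise $z_r>0$, so $|C|>m$. We will choose $M_r\subset C$ and set $A_r=C\setminus M_r$, which gives $x_r=z_r$. Every $i\in C$ now has level $\Lambda_{r-1}(\theta_i)\le c_r-1$. We choose $M_r$ by Maurey's sampling argument [11]. For a uniformly random $m$-subset $M$ of $C$, the variance formula for sampling without replacement and (5) give
$$\mathbb E\Big\|\sum_{i\in C}X^r_{\theta_i}-\frac{|C|}m\sum_{i\in M}X^r_{\theta_i}\Big\|_2^2\le\frac{|C|^2}m\max_{i\in C}\|X^r_{\theta_i}\|_2^2\le n_r\frac sm\,e^{\ell c_r}\le\frac{n_rv_r}2.$$
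Take $M_r$ so that the vector $w_r$ inside the norm satisfies $\|w_r\|_2^2\le n_rv_r/2$. Replace $C$ by $A_r$ and go to the next round.

*Step 4: the likelihood ratio.* Let $r$ be a round with $A_r\ne\varnothing$. The difference between $Y^r$ and the mean of $\psi_r$ is $w_r+Z^r$. We have $\|w_r+Z^r\|_2^2\le2\|w_r\|_2^2+2\|Z^r\|_2^2$ and $v_r\ge2\sigma^2$. So, whatever the value of $Z^r$,
$$\log\frac{\psi_r(Y^r)}{\varphi_r(Y^r)}\ge-\frac{n_r}2\log\frac{v_r}{\sigma^2}-\frac{\|w_r\|_2^2}{v_r}\ge-\frac{n_r}2(\ell c_r+\kappa)\ge-s\ell\,a_rc_r.$$
The last step uses $c_r\ge1$. Together with (4) and (5), this gives
$$\log\frac{\mathsf Q_{\mathcal A}}{\mathsf P}\ge\ell\Big[\sum_{i=1}^s\Lambda_{\tau_i}(\theta_i)-s\sum_{r\ge1:\,A_r\ne\varnothing}a_rc_r\Big]-s\log(2e).\tag{7}$$

In a round with $A_r\ne\varnothing$ we have $G_{r-1}(x_r)>0$. So (3) gives $a_rc_r=G_r(x_r)-G_{r-1}(x_r)$. The indices deleted in round $r$ are released at time $r-1$. We can now collect the contributions to the bracket in (7).

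- By (6), a round with $A_r\ne\varnothing$ and its deleted indices contribute at least $s[G_{r-1}(x_{r-1})-G_r(x_r)]$.
- If the construction stops in round $r$, the indices deleted in that round contribute at least $sG_{r-1}(x_{r-1})$.
- If it never stops, the indices of $A_R$ contribute $(\rho-1)|A_R|=sG_R(x_R)$, because their elements lie in $\hat S$.

All other levels are non-negative. The contributions telescope, so the bracket is at least $sG_0(x_0)\ge sG_0(x)$. At every outcome of the event, therefore,
$$\mathsf P\le(2e)^se^{-s\ell G_0(x)}\sum_{\mathcal A}\mathsf Q_{\mathcal A}.$$
Integrating over the event proves the proposition. ∎

## 5. Sufficient Condition: Proof of Theorem 1(ii)

The procedure reads the position of each element digit by digit, in the spirit of [7]. It uses two tools from multi-user communication. One is superposition by signal level, as in [3]. The other is the recovery of a small set from sums of algebraic check symbols, as in [10]. Recursion (1) decides how many digits to read in each round.

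A *query* is an integer vector in $\mathbb Z^p$, and its *answer* is its inner product with $\beta^\star$. The next lemma obtains the exact answers to $J$ layers of $n$ queries from $n$ noisy measurements. Queries in higher layers must have smaller supports.

**Lemma 5.1.** *Let $B\ge4$ be a power of two, and let $n$ be a multiple of $B^J$. Suppose that $F_1,\dots,F_J\in\mathbb Z^{n\times p}$ and $L>0$ satisfy the following conditions.*

- *Each row of $F_j$ has at most $d/(JB^j)$ non-zero entries.*
- *For each $k\in[p]$, we have $\sum_{j,i}|(F_j)_{ik}|\le L$.*

*Then one can construct $n$ random admissible rows with the following property. If $\|F_j\beta^\star\|_\infty\le L$ for all $j$, a polynomial-time decoder finds every $F_j\beta^\star$ from the $n$ observations, except with probability at most*
$$2nJ\exp\Big(-\frac B{8(4+\sigma^2)L^2}\Big).$$

*Proof.* See Appendix A.3.

*Proof of Theorem 1(ii).* If $R>\log p$, then $\nu_{\lfloor\log p\rfloor}=(1+o(1))\nu_R$ by Theorem 2(2). So we may assume $R\le\log p$. Fix a feasible vector with $\sum_ra_r=(1+o(1))\nu_R$, and let
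$$f=\min\{1,(1+\varepsilon/2)(1-\delta)\},\qquad\zeta=(\log p)^{-3}.$$
By (A), there is an integer $Q$ such that $\eta=\log Q$ satisfies $\eta=\omega(\log\log p)$ and $\eta=o(\ell_0)$. All $o(1)$ terms below are uniform in $r$ and $k$.

*Step 1: cells and addresses.* Assign each coordinate independently and uniformly to one of $N=\lfloor\zeta s\rfloor$ *cells*. By the Chernoff bound, with probability $1-o(1)$ every cell has at most $2p/N$ coordinates and at most
$$g=\big\lceil(1+(\log p)^{-1/2})\,s/N\big\rceil$$
elements of $S^\star$. We work on this event. Note that $g=O(\log^3p)$ and $Ng=(1+o(1))s$.

Only the first $N'=\lceil fN\rceil$ cells are measured. With probability $1-o(1)$ they contain at least $(1-\delta)s$ elements of $S^\star$. It suffices to find all elements in these cells and to complete the output arbitrarily.

Give the coordinates of each cell distinct *addresses*, consisting of $D=\lceil\log(2p/N)/\eta\rceil$ digits in base $Q$. Then $D\eta=\log(p/s)+O(\eta)$, and so
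$$\eta':=\frac{\log(p/s)}D=(1+o(1))\eta.$$

*Step 2: the table of depths.* For each measured cell $c$ we choose integers
$$0=K_0(c)\le K_1(c)\le\dots\le K_R(c)=D.$$
The *depth* $K_r(c)$ is the number of digits to be known after round $r$. With $\Delta_r(c)=K_r(c)-K_{r-1}(c)$, we require that for all $r\in[R]$ and $0\le k\le D$,
$$\sum_c\Delta_r(c)\,\mathbf 1\{K_{r-1}(c)\le k\}\le(1+o(1))\,N'(a_r+\zeta)\,\frac{\min\{\ell+k\eta,\log s\}}\eta.\tag{8}$$

We show that such a table exists. Let $U,V$ be independent and uniform on $(0,1)$, and put $K_r=\lfloor\ell G_r'(U)/\eta'+V\rfloor$. Feasibility gives $K_0=0$, and (1) gives $K_R=D$. The sequence is non-decreasing by Lemma 4.1.

For $y\ge0$, the set $\{x\in[0,1]:G_{r-1}'(x)\le y\}$ is a closed interval starting at $0$, because $G'_{r-1}$ is non-decreasing and left-continuous. Applying (2) at its right endpoint gives
$$\mathbb E\big[(G_r'(U)-G_{r-1}'(U))\,\mathbf 1\{G_{r-1}'(U)\le y\}\big]\le a_r\min\{1+y,\Gamma\}.$$
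The event $K_{r-1}\le k$ implies $G_{r-1}'(U)\le(k+1)\eta'/\ell$. Also $\mathbb E\lfloor z+V\rfloor=z$ for every real $z$. Hence
$$\mathbb E\big[(K_r-K_{r-1})\mathbf 1\{K_{r-1}\le k\}\big]\le a_r\frac{\min\{\ell+(k+1)\eta',\log s\}}{\eta'}.$$
Use an independent copy of $(K_r)$ for each cell. By Hoeffding's inequality, the left side of (8) exceeds its mean by $\zeta N'$ with probability at most $\exp(-2N'\zeta^2/D^2)$. Since $N'$ exceeds every power of $\log p$, a union bound over $r$ and $k$ gives a table satisfying (8). This is the table in the statement of the theorem.

*Step 3: the queries of one cell.* For a cell at depth $k$, the procedure keeps a list of at most $g$ prefixes of length $k$. For $k=0$ the list holds only the empty prefix. For $k\ge1$ it holds exactly the prefixes of the elements of $S^\star$ in the cell. A coordinate is *live* if its address begins with a listed prefix. The cell has at most $gQ^{D-k}$ live coordinates.

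Suppose $\Delta\ge1$ further digits are wanted. Give each live coordinate a label $\lambda\in[gQ^\Delta]$ that encodes the position of its prefix in the list and its next $\Delta$ digits. Choose a prime $q$ with $gQ^\Delta<q\le2gQ^\Delta$. For each $h\in[g]$, write $\lambda^h\bmod q$ with $\Delta$ digits in base $2gQ$.

Each pair $(h,t)\in[g]\times[\Delta]$ defines one query. Its entry at a live coordinate is the $t$-th digit of $\lambda^h\bmod q$, and its other entries are zero.

The $g\Delta$ answers determine, modulo $q$, the first $g$ power sums of the labels of the elements of $S^\star$ in the cell. Pad this multiset of labels with zeros to size $g$. Since $q>g$, Newton's identities give the monic polynomial over $\mathbb F_q$ with these roots. Its non-zero roots identify the new list of prefixes. They can be found by exhaustive search, because $q$ is polynomial in $p$. At depth $D$, the list identifies the elements themselves.

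*Step 4: packing the queries into rows.* Let $L=2g^2DQ$. Every answer is at most $L$, and so is the sum of the entries of all queries of a round at any one coordinate. Let $B$ be the least power of two above $L^2\log^2p$, and let $J=\lfloor\log(\zeta s)/\log B\rfloor$. Then $\log B=(2+o(1))\eta$.

A query from a cell at depth $k$ may be placed in any layer $j\le J$ with $gQ^{D-k}\le d/(JB^j)$. We have
$$\log\frac d{gJQ^{D-k}}=\ell+k\eta-O(\eta).$$
So the permitted layers are $1,\dots,j_k$, where
$$j_k\ge(1-o(1))\frac{\min\{\ell+k\eta,\log s\}}{2\eta}.$$

In round $r$, the number of queries from cells at depth at most $k$ is $g$ times the left side of (8). It is therefore at most $n_rj_k$ for every $k$, for a suitable choice of
$$n_r=(1+o(1))\,2fs(a_r+\zeta).$$
Round $n_r$ up to a multiple of $B^J$, which adds at most $\zeta s$. Sort the queries by depth and fill layers $1,2,\dots$ in that order, with $n_r$ queries per layer and zero rows at the end. Every query lands in a permitted layer, so Lemma 5.1 applies.

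We use fresh randomness in each round. Since $B\ge L^2\log^2p$, the probability of any decoding error is $o(1)$. If a cell has too many coordinates or a decoded list is invalid, the procedure halts, so its rows are always admissible.

Finally, $\nu_R\ge\nu_\infty\ge1/\log p$, so $R\zeta=o(\nu_R)$. The total number of measurements is $(1+o(1))2fs\nu_R$, which is at most $(1+\varepsilon)(1-\delta)n_R^\star$ for large $p$. ∎

## 6. The Price of Sparsity in $R$ Rounds: Proof of Theorem 2

For $R=1$, feasibility means $a_1\ge\rho-1$. This proves part 1, and part 4 for $R=1$. A feasible vector stays feasible when an arbitrarily small first entry is added, so $\nu_R$ is non-increasing. Summing (2) over $r$ at $x=1$, and using $1+G'_{r-1}\le\rho$, gives $\nu_R\ge\nu_\infty$.

From now on $R\ge2$. We have
$$\nu_R=\inf_{a_2,\dots,a_R>0}\{a_2+\dots+a_R+G_1(1)\}.\tag{9}$$

### 6.1. Comparison with sums of exponential variables

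Let $\nu_R^\circ$ be defined like $\nu_R$, with $T_a^\circ$ in place of $T_a$. Both operators are monotone in $G$ and non-increasing in $a$. For $G\in\mathcal G$, the Lipschitz property gives
$$T_a^\circ G(x)\ge\mathbb EG(x-a\xi)-a\ge G(x)-a\rho.$$
So $T_{ca}G\le T_a^\circ G$ for $c=\max\{1,\rho/\Gamma\}$, and
$$\nu_R^\circ\le\nu_R\le\max\{1,\rho/\Gamma\}\,\nu_R^\circ.\tag{10}$$
In particular $\nu_R=\nu_R^\circ$ when $d\le s$.

Let $\bar\xi$ be the mean of $\xi_2,\dots,\xi_R$. The Lipschitz property also gives $(G(z)-a)_+\le G(z-a/(\rho-1))$. Apply this in each step of the recursion, with $a_2=\dots=a_R=b/(R-1)$. For every $b>0$ we obtain
$$\nu_R^\circ\le b+(\rho-1)\,\mathbb E\Big(1-\frac b{\rho-1}-b\bar\xi\Big)_+.\tag{11}$$

For a bound in the other direction, put $\Phi_r(x)=G_r(x)+x_+$. We have
$$(G_r(z)-a)_+\ge G_r(z)-a\mathbf 1\{z>0\},\qquad\mathbb E(x-a\xi)_+=x_+-a\,\mathbb P(a\xi<x).$$
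These imply $\Phi_{r-1}(x)\ge\mathbb E\Phi_r(x-a_r\xi)$. Since $\Phi_R(x)=\rho x_+$, it follows that
$$\Phi_1(1)\ge\rho\,\mathbb E\Big(1-\sum_{r\ge2}a_r\xi_r\Big)_+.$$
The right side is convex and symmetric in $(a_2,\dots,a_R)$, so for a given sum it is smallest at equal entries. Every feasible vector therefore satisfies
$$1+a_1\ge\rho\,\mathbb E(1-b\bar\xi)_+,\qquad b=a_2+\dots+a_R.\tag{12}$$

We also use Cramér's theorem. For fixed $b>1$, with $\mathcal I(b)=\log b+1/b-1$, it gives
$$\mathbb P(\bar\xi\le1/b)=\exp\big(-R(\mathcal I(b)+o(1))\big)\qquad(R\to\infty).\tag{13}$$

### 6.2. Evaluation in each regime

*Part 2.* Fix $t>1$ and take $b=t(1-1/\rho)$ in (11). The positive part is at most one, and it vanishes when $\bar\xi\ge1/t$. With (10), this gives
$$\nu_R\le\nu_\infty\big(t+\rho\,\mathbb P(\bar\xi\le1/t)\big).$$
If $R/(1+\log\rho)\to\infty$, the second term in the parentheses tends to zero by (13). Now let $t$ decrease to $1$.

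*Part 3.* Write $u=\rho-1$. In (9) we may restrict to $a=a_2\le u$, since $G_1(1)=0$ for $a\ge u$. Direct integration gives
$$a+G_1(1)=a+u\,\mathbb E(1-a/u-a\xi)_+=u\big[1-a(1-e^{1/u-1/a})\big].$$
Substitute $z=e^{1/a-1/u}\ge1$. We must maximize $(1-1/z)/(1/u+\log z)$. Its derivative has the sign of $1/u-(z-1-\log z)$. So the maximum is at the stated root, where the value is $1/z$.

*Part 4.* Let $a=b/(R-1)$. The integral of $(1-\sum_rz_r)_+$ over $[0,\infty)^{R-1}$ is $1/R!$. Therefore
$$\frac{e^{-1/a}}{R!\,a^{R-1}}\le\mathbb E(1-b\bar\xi)_+\le\frac1{R!\,a^{R-1}}.\tag{14}$$
With $a=(\rho/R!)^{1/R}$, the right side of (11) is at most $Ra$. Since $\rho=O(\Gamma)$ and $a\to\infty$, eventually $a\Gamma\ge\rho$. Then $T_a$ and $T_a^\circ$ agree on $(-\infty,1]$, so $\nu_R\le R(\rho/R!)^{1/R}$ as well.

Conversely, take feasible vectors with sum at most $\nu_R+1$. They have $a_1=o(\rho)$, so (12) forces $b\to\infty$. By (12) and (14),
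$$(1+a_1)\Big(\frac b{R-1}\Big)^{R-1}\ge(1-o(1))\frac\rho{R!}.$$
The inequality of arithmetic and geometric means gives $1+a_1+b\ge(1-o(1))R(\rho/R!)^{1/R}$.

*Part 5.* For fixed $b>b_\alpha$, (11) and (13) give $\nu_R\le b+o(1)$. Now let $1<b'<b''<b_\alpha$. By (12), a feasible vector with sum at most $b'$ would satisfy
$$1+b'\ge\rho\,\mathbb E(1-b'\bar\xi)_+\ge\rho\,(1-b'/b'')\,\mathbb P(\bar\xi\le1/b'').$$
The right side tends to infinity by (13). Hence $\nu_R\ge b'$ eventually, and $\nu_R\to b_\alpha$. ∎

## 7. Conclusion and Future Work

Under (A), we have determined to first order how many sparse measurements are needed in any number of rounds. The threshold of Chaabouni and Gamarnik [4] is the best possible in one round. Further rounds lower it to $2s\nu_R$, and no procedure goes below $2s\log(p/s)/\log\min\{d,s\}$. Three questions remain open.

- **Low SNR.** We have not determined the threshold when $ds/p$ is at most a power of $\log p$. When $ds/p$ is bounded, we expect the answer for fixed $R$ to depend on $\sigma$.
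- **Gaussian values on adaptive supports.** Our construction chooses the values of the non-zero entries as well as their positions. We do not know whether $n_R^\star$ can be reached when the values are independent Gaussians.
- **Unknown amplitudes.** The construction uses the fact that $\beta^\star$ is binary. It would be useful to know the corresponding recursion for real-valued signals.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 4.1

For each value of $\xi$, the function $x\mapsto(G(x-a\xi)-a)_+$ lies in $\mathcal G$, and its left derivative at $x$ is at most $G'(x)$. The average $G^\circ=T_a^\circ G$ has the same two properties. It follows that $\tilde G=\max\{G^\circ,G-a\Gamma\}$ lies in $\mathcal G$.

The formula
$$G^\circ(x)=\frac1a\int_{-\infty}^xe^{-(x-z)/a}\,(G(z)-a)_+\,dz$$
shows that $G^\circ$ is continuously differentiable and that
$$G^\circ+a\big(1+(G^\circ)'\big)=\max\{G,a\}.\tag{15}$$

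Suppose $1+(G^\circ)'(x)\le\Gamma$. By convexity the same holds on $(-\infty,x]$, where (15) then gives $G-a\Gamma\le G^\circ$. So $\tilde G=G^\circ$ on that interval, and both claims hold at $x$.

Suppose instead that $1+(G^\circ)'(x)>\Gamma$. Near $x$, (15) gives $\max\{G,a\}>G^\circ+a\Gamma\ge a$. So $G>a$ and $\tilde G=G-a\Gamma$ near $x$. Then
$$\tilde G'(x)=G'(x)\ge(G^\circ)'(x)>\Gamma-1,$$
and both claims hold again. ∎

### A.2. Proof of Proposition 4.2

Let $u_1,\dots,u_n$ be the rows in order, padded with zero rows if necessary, and let $Y_i$ be the corresponding observations. The row $u_i$ is determined by $Y_{<i}$. Put
$$\mu_i=\mathbb E[\beta^\star\mid Y_{\le i}],\qquad V_i=\operatorname{Var}\big(\langle u_i,\beta^\star\rangle\mid Y_{<i}\big).$$
The chain rule, the Gaussian maximum entropy bound and Jensen's inequality give
$$I(S^\star;Y)\le\sum_i\frac12\mathbb E\log\Big(1+\frac{V_i}{\sigma^2}\Big)\le\frac n2\log\Big(1+\frac{\sum_i\mathbb EV_i}{n\sigma^2}\Big).\tag{16}$$

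The observation $Y_i$ estimates $\langle u_i,\beta^\star\rangle$ with mean squared error $\sigma^2$. So the expected variance of $\langle u_i,\beta^\star\rangle$ given $Y_{\le i}$ is at most $\sigma^2$. By the law of total variance and admissibility,
$$\mathbb EV_i\le\sigma^2+\mathbb E\langle u_i,\mu_i-\mu_{i-1}\rangle^2\le\sigma^2+\mathbb E\min\big\{d\|\mu_i-\mu_{i-1}\|_2^2,\;\|\mu_i-\mu_{i-1}\|_1^2\big\}.$$

The sequence $\mu_i$ is a martingale with $\|\mu_n\|_2^2\le s$. Hence $\sum_i\mathbb E\|\mu_i-\mu_{i-1}\|_2^2\le s$.

Each $\mu_i/s$ is a probability vector with entries at most $1/s$, so its entropy $H(\mu_i/s)$ lies between $\log s$ and $\log p$. By Pinsker's inequality and the martingale property,
$$\sum_i\mathbb E\|\mu_i-\mu_{i-1}\|_1^2\le2s^2\sum_i\mathbb E\,\mathrm{KL}\Big(\frac{\mu_i}s\Big\|\frac{\mu_{i-1}}s\Big)=2s^2\,\mathbb E\Big[H\Big(\frac{\mu_0}s\Big)-H\Big(\frac{\mu_n}s\Big)\Big]\le2s^2\log\frac ps.$$
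Substituting these bounds in (16) completes the proof. ∎

### A.3. Proof of Lemma 5.1

Let $H_j$ be the $n\times n$ block-diagonal matrix whose blocks are $\pm1$ Hadamard matrices of order $B^j$. Then $H_j^\top H_j=B^jI$. Let $\Sigma_1,\dots,\Sigma_J$ be diagonal matrices of independent uniform signs, and set
$$X=\frac1L\sum_{j=1}^J\Sigma_jH_jF_j.$$
A row of $H_jF_j$ combines $B^j$ rows of $F_j$, so it has at most $d/J$ non-zero entries. The condition on column sums gives $|X_{ik}|\le1$. Thus the rows of $X$ are admissible.

Write $u_j=F_j\beta^\star$. We decode $u_J,\dots,u_1$ in this order. Once the higher layers are known, we compute
$$B^{-j}H_j^\top\Sigma_j\Big(LY-\sum_{j'>j}\Sigma_{j'}H_{j'}u_{j'}\Big)=u_j+B^{-j}H_j^\top\Sigma_j(w+LZ),$$
where $w=\sum_{j'<j}\Sigma_{j'}H_{j'}u_{j'}$. We then round each coordinate to the nearest integer.

The index set of a block of $H_j$ is a union of blocks of each lower layer. So the restriction of $w$ to it has norm at most
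$$\sum_{j'<j}B^{j'/2}\cdot LB^{j/2}\le2LB^{j-1/2}.$$
The signs $\Sigma_j$ are independent of $w$, and $\Sigma_jZ$ is a Gaussian vector independent of both. Given $w$, each coordinate of the error term is therefore centered and sub-Gaussian, with variance proxy at most
$$B^{-2j}\big(4L^2B^{2j-1}+L^2\sigma^2B^j\big)\le(4+\sigma^2)L^2/B.$$
Its absolute value reaches $1/2$ with probability at most $2\exp\big(-B/(8(4+\sigma^2)L^2)\big)$. A union bound over the $nJ$ coordinates completes the proof. ∎
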